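# Testing for a Generalized Condorcet Winner in Multi-dueling Bandits with Rational Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Condorcet winner (GCW) of a multi-dueling bandit is an arm that is the most likely winner of every query set containing it. If it is promised to exist, it can be found with a number of queries nearly linear in the number $m$ of arms. We ask what it costs to check this promise when the feedback comes from rational voters, that is, from an arbitrary distribution over rankings. Query sets have size $k$, and each has a favourite that leads by a margin $h$. We find a sharp threshold at $h=(1+o(1))/(2k\ln k)$. Below it, a learner must try almost all $\binom{m-1}{k-1}$ sets that contain its candidate. Above it, polynomially fewer queries suffice. More generally, for every $r=o(k)$, a factor $m^r$ can be saved exactly from the margin $(1+o(1))/(2k\ln(k/r))$ onwards. The exponent of $m$ is $o(k)$ if and only if $hk\to\infty$.

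## 1 Introduction

In a multi-dueling bandit, a learner repeatedly presents $k$ out of $m$ arms and observes which of them wins. Haddenhorst, Bengs and Hüllermeier [9] showed that a generalized Condorcet winner can be identified by a knockout tournament of about $m/k$ matches, provided that it exists. Without this promise, the tournament only yields a candidate. If the winning probabilities of different sets are unrelated, confirming the candidate means trying every set that contains it.

In applications, the winning probabilities are often related. The winner is chosen by a random user or voter, who has a ranking of the arms and picks the best one on offer. This is the general *random utility model* (RUM). It allows preferential cycles, so a GCW may fail to exist. It also ties neighbouring query sets together: when one arm is exchanged for another, only voters who favour one of these two arms change their vote. This suggests a question.

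> *Does the rationality of the voters spare the learner an exhaustive search?*

The answer depends on the margin $h$ by which the favourite of each set leads. For $h$ slightly below $1/(2k\ln k)$, we construct electorates that dethrone the GCW in one arbitrary query set and leave the winning probabilities of all other sets exactly unchanged. For $h$ slightly above this value, we give an algorithm that infers the favourites of almost all sets without querying them. The two bounds come from dual extremal problems for polynomials, which is why their constants agree.

Section 2 reviews earlier work. Section 3 defines the problem and summarizes the results. Section 4 develops tools for hiding and for inferring the outcome of a single query set. Sections 5 and 6 give the lower and upper bounds, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

The GCW was introduced to the bandit literature in [1], and its identification was studied in [9]. For $k=2$, refined instance-wise bounds are given in [13, 15]. These works assume that the winner exists. Existence is automatic for Plackett–Luce models and for RUMs with i.i.d. noise [17, 18]. Testing existence while identifying the winner is called *testification*. It was studied for $k=2$ in [8] and proposed for larger $k$ in [9]. We know of no earlier treatment under a general RUM.

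In social choice, the GCW of an electorate appears as a $k$-winner [14]. Saari [16] showed that plurality outcomes on different subsets can be prescribed arbitrarily. That result is qualitative, whereas our margins must stay fixed as $m$ grows.

The closest results concern the learning of RUMs. Chierichetti et al. [5] fit a RUM to the winning probabilities of all $k$-sets, and their query lower bound is for non-adaptive algorithms. In [6], the same authors predict choices from large sets using choices from much smaller ones. This relies on polynomial approximation of the AND function, in the tradition of approximate inclusion–exclusion [11, 4]. Small sets are unavailable in the model of [9], and Remark 6.5 shows that this changes the answer drastically.

We also use several known techniques. Our algorithm follows the sample-and-infer scheme and the symmetrization argument of Kane et al. [10]. Its random cores use the fact that few elements beat the best of a random sample, as in [7]. Lemma 4.2 rests on Lorentz's observation that polynomials without low-order terms are small near the origin [12]. Lemma 4.5 is a harmonic measure estimate in the style of [3].

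## 3 The GCW Testification Problem

### 3.1 Random Utility Models with a Margin

We use the notation of [9] and assume $m>k\ge3$. Let $[m]_k$ be the family of $k$-subsets of $[m]=\{1,\dots,m\}$. A *probability model* $\mathbf P$ assigns to each $S\in[m]_k$ a distribution $\mathbf P(\cdot|S)$ on $S$. An arm is a *GCW* if it is a mode of $\mathbf P(\cdot|S)$ for every $S$ containing it. We write $PM_k^m(\mathrm X)$ for the models satisfying a condition X, and consider two conditions.

* $\Delta^h$: in every $S$, one arm has a probability that exceeds all others by at least $h\in(0,1)$.
* RUM: there is a distribution $\mu$ over rankings of $[m]$ such that $\mathbf P(j|S)=\mu(j\text{ is the top arm of }S)$ for all $j\in S\in[m]_k$.

Mixtures of RUMs are RUMs. We write $d_{\rm TV}$ for the total variation distance. If two distributions on $S$ both have margin $h$ and their modes differ, then their total variation distance is at least $h$.

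### 3.2 Problem Formulation

At each time step, an algorithm $\mathcal A$ adaptively chooses a set $S\in[m]_k$ and observes a fresh sample from $\mathbf P(\cdot|S)$. Let $T^{\mathcal A}$ be the number of its queries.

**Definition 3.1.** *An algorithm solves $\mathcal T_k^{m,\gamma}(\mathrm X)$ if, for every $\mathbf P\in PM_k^m(\mathrm X)$, with probability at least $1-\gamma$ it returns a GCW when there is one and returns NONE otherwise.*

Let $N(m,k,h,\gamma)$ be the infimum of $\sup_{\mathbf P}\mathbb E_{\mathbf P}[T^{\mathcal A}]$ over all solutions to $\mathcal T_k^{m,\gamma}(\mathrm{RUM}\wedge\Delta^h)$, with $\mathbf P$ ranging over this class. We study the exponent
$$\alpha(k,h):=\limsup_{m\to\infty}\frac{\ln N(m,k,h,1/4)}{\ln m}.$$
It is non-increasing in $h$. A tournament followed by exhaustive search gives $\alpha(k,h)\le k-1$. Our bounds hold for every fixed $\gamma\in(0,1/2)$ in place of $1/4$, and the lower bounds also hold for the lower limit.

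### 3.3 Overview of Results

The following statement combines Theorems 5.2, 6.3 and 6.4.

**Theorem 3.2.** *(i) For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all integers $r\ge1$ and $k\ge C_\varepsilon r$,*
$$h\le\frac{1-\varepsilon}{2k\ln(k/r)}\ \Longrightarrow\ \alpha(k,h)\ge k-r,$$
$$h\ge\frac{1+\varepsilon}{2k\ln(k/r)}\ \Longrightarrow\ \alpha(k,h)\le k-r-1.$$

*(ii) There are absolute constants $c,C>0$ such that, for all $h\ge1/k$,*
$$c/h\ \le\ \alpha(k,h)\ \le\ C\left(\sqrt{k/h}+k^{2/3}\ln^{1/3}k\right).$$

The case $r=1$ locates the threshold for exhaustive search. Taking $r$ to be a small multiple of $k$ and using (ii), we also obtain, as $k\to\infty$,
$$\alpha(k,h)/k\to1\iff hk\to0,\qquad\qquad\alpha(k,h)/k\to0\iff hk\to\infty .$$

Table 1: Exponent of $m$ in the sample complexity, for large $k$

| Assumption | Margin | Exponent | Reference |
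|---|---|---|---|
| $\Delta^h$, a GCW exists | any | $1$ | [9, Thm. E.2], Lem. B.1 |
| $\Delta^h$ | any | $k-1$ | Lem. B.1 |
| $\mathrm{RUM}\wedge\Delta^h$ | $\frac{\kappa}{2k\ln k}$, fixed $\kappa<1$ | $k-1$ | Thm. 5.2 |
| $\mathrm{RUM}\wedge\Delta^h$ | $\frac{\kappa}{2k\ln k}$, fixed $\kappa>1$ | $k-k^{1-1/\kappa+o(1)}$ | Thms. 5.2, 6.3 |
| $\mathrm{RUM}\wedge\Delta^h$ | $hk\to\infty$ | $o(k)$ | Thm. 6.4 |

## 4 The Case of a Single Query Set

### 4.1 Hiding Voters

Fix $W\in[m]_k$. Since every query contains $k$ arms, a voter who ranks all of $W$ last reveals her preferences within $W$ only if $W$ itself is queried. Such voters might be detected because the arms of $W$ win too rarely in other sets. We repair this deficit through the *second* choices within $W$ of the remaining voters.

Write $|\nu|$ for the total mass of a finite positive measure $\nu$ on $[0,1]$.

**Lemma 4.1.** *Let $w\in W\in[m]_k$. Let $(\eta_j)_{j\in W}$ be nonnegative numbers with sum $\eta$ such that $\eta_i+|\nu|\sum_{j\ne i}\eta_j\le1/k$ for all $i\in W$. Then there is a RUM $\mathbf Z_W$ with*
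$$\mathbf Z_W(j|W)=\tfrac1k-\eta_j+\eta\mathbf 1_{\{j=w\}}\qquad(j\in W),$$
*and, for every $S$ with $\sigma:=|S\setminus W|\ge1$,*
$$\mathbf Z_W(j|S)=\tfrac1k-\eta_j\Big(1-\sigma\int x^\sigma\,d\nu\Big)\qquad(j\in S\cap W).$$
*The arms of $S\setminus W$ share the remaining probability equally.*

We call $\nu$ **$r$-flat** if $\sigma\int x^\sigma d\nu=1$ for all integers $r\le\sigma\le k-1$. In that case, $\mathbf Z_W(\cdot|S)$ is exactly uniform whenever $|S\setminus W|\ge r$. The measure $dx/x$ has the required moments but infinite mass. To hide many voters, we need a flat measure of small mass.

**Lemma 4.2.** *(a) For $1\le r<k$ and $\theta\in(0,1/4]$, there is an $r$-flat measure with*
$$|\nu|\le(1+2\theta)\big(2\ln(k/r)+2+\ln(1/\theta)\big)$$
*and $|1-\sigma\int x^\sigma d\nu|\le3\theta$ for all integers $\sigma\ge1$.*

*(b) For every integer $1\le d\le k/40$, there is a $(k-d)$-flat measure with $|\nu|\le80d/k$.*

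### 4.2 Inference and Further Prerequisites

To infer $\mathbf P(\cdot|S)$ without querying $S$, we use signed combinations of other queries. Such a combination assigns to each ranking $\pi$ a vector $v(\pi)\in\mathbb R^S$, which should be close to the indicator vector of the top arm $t=t(\pi)$ of $S$.

**Lemma 4.3.** *Suppose that every ranking satisfies $v_t\le1$, $\sum_{j\ne t}v_j^+\le a_+$ and $\sum_{j\ne t}v_j^-\le a_-$. If $\mu$ and $\mu'$ induce $\mathbf P$ and $\mathbf P'$, then*
$$d_{\rm TV}\big(\mathbf P(\cdot|S),\mathbf P'(\cdot|S)\big)\le\mathbb E_\mu[1-v_t]+a_++a_-+\|\mathbb E_\mu v-\mathbb E_{\mu'}v\|_1 .$$

The first term involves only $\mu$. Thus we never need to control where a competing explanation $\mu'$ of the data ranks the arms of $S$.

For small margins, the weights of the combination are the coefficients of the following polynomial.

**Lemma 4.4.** *Let $r\ge1$ and $b\ge20$ be integers, and let $n=2rb$. There are a number $H\ge2\ln b-4$ and a polynomial $\chi(y)=\sum_{i=r}^n\lambda_iy^i$ such that, for $y\in[0,1]$ and $2\le a\le n$,*
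$$0\le1-\chi(y)\le4(1-y)^2,\qquad0\le y\chi'(y)\le\frac1H,\qquad|y^a\chi^{(a)}(y)|\le\frac{2(6n)^{a-1}}H .$$

Lemmas 4.2(a) and 4.4 are dual to each other. If $n<k$ and $\nu$ is $r$-flat, then $1=\chi(1)=\int y\chi'(y)\,d\nu\le|\nu|/H$. Hence the least mass of an $r$-flat measure is $(2+o(1))\ln(k/r)$ as $k/r\to\infty$. This is the source of the constant in Theorem 3.2.

For large margins, we also need to extrapolate from queries that contain only a few arms of $S$.

**Lemma 4.5.** *Let $1\le d\le k$. Let $f$ be a polynomial with a zero of order at least $d$ at $1$, and suppose that $|f(z)|\le\max\{1,|z|\}^k$ for all complex $z$ with $|1-z|\le1$. Then $|f(s)|\le\exp(-sd^2/(12k))$ for all $s\in(0,1/2]$.*

## 5 Lower Bounds on the GCW Testification Problem

We mix $\mathbf Z_W$ with deterministic voters. These give every set a margin and make arm 1 the favourite of every set containing it, except $W$. Let
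$$B_r:=\sum_{\sigma=0}^{r-1}\binom k\sigma\binom{m-k}\sigma$$
be the number of $k$-sets with fewer than $r$ arms outside a given $k$-set. Note that $B_1=1$ and $B_r\le2^km^{r-1}$.

**Proposition 5.1.** *Let $\gamma<1/2$, and let $\nu$ be $r$-flat with $|\nu|\le L$.*

*(a) If $L\ge1$, $|1-\sigma\int x^\sigma d\nu|\le\delta$ for all $\sigma\ge1$, and $h\le\frac{1-2\delta}{kL+1}$, then $N(m,k,h,\gamma)\ge(1-2\gamma)\binom{m-1}{k-1}/B_r$.*

*(b) If $h\le\frac1{11(kL+1)}$, then $N(m,k,h,\gamma)\ge(1-2\gamma)\binom{m-2}{k-2}/B_r$.*

Inserting the measures of Lemma 4.2 gives our lower bounds.

**Theorem 5.2.** *(i) For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, if $k\ge C_\varepsilon r$ and $h\le\frac{1-\varepsilon}{2k\ln(k/r)}$, then for all $m>k$ and $\gamma<1/2$,*
$$N(m,k,h,\gamma)\ge(1-2\gamma)\binom{m-1}{k-1}\Big/B_r .$$

*(ii) If $h\ge1/k$, then $\alpha(k,h)\ge1/(2700h)$.*

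For $r=1$, the bound is $(1-2\gamma)\binom{m-1}{k-1}$. Its proof counts only distinct query sets, so it would hold even if each query revealed $\mathbf P(\cdot|S)$ exactly.

## 6 Upper Bounds on the GCW Testification Problem

To learn about an unqueried set $S$, we replace some of its arms by fillers. This works only if, for most voters, few fillers beat the top arm of $S$. The learner cannot see the rankings, so it obtains fillers by symmetry. It takes them from other unresolved sets, called *anchors*, that share a small random *core* with $S$. A random core tends to beat most arms of an anchor, and then so does the top arm of $S$.

Algorithm 1 has positive integer parameters $\ell,r,M$ with $\ell+r\le k-1$, and an accuracy $\tau\in(0,h/2)$. For a core $K$ and anchors $S_1,\dots,S_M\supseteq K$, put
$$\mathcal Q(K;S_1,\dots,S_M):=\Big\{Q\in[m]_k:\ K\subseteq Q,\ \big|Q\cap\textstyle\bigcup_l(S_l\setminus K)\big|\ge r\Big\}.$$
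Let $t^*=\lceil\log_2(2m^{k-1}/\gamma)\rceil$ and $n^*=m+t^*(Mk)^rm^{k-1-r}$. To *estimate* a set means to query it $\lceil2\tau^{-2}\ln(8n^*/\gamma)\rceil$ times and record the empirical distribution.

**Algorithm 1** ANCHOR-AND-INFER

1. Set $c\leftarrow1$. Go through the other arms in batches of at most $k-1$. For each batch, estimate a set containing $c$ and the batch, and replace $c$ by the empirical mode.
2. Set $\mathcal F\leftarrow\{S\in[m]_k:c\in S\}$.
3. Repeat $t^*$ times:
   * For each $(\ell+1)$-set $K\ni c$ contained in a member of $\mathcal F$, draw $S_1,\dots,S_M$ independently and uniformly from $\{S\in\mathcal F:K\subseteq S\}$. Estimate all sets in $\mathcal Q(K;S_1,\dots,S_M)$.
   * Let $\mathcal C$ be the set of models in $PM_k^m(\mathrm{RUM}\wedge\Delta^h)$ that are within $\tau$ of all estimates so far, in the maximum norm. If $\mathcal C$ is empty, return NONE.
   * For each $S\in\mathcal F$ on which all models in $\mathcal C$ have the same mode, return NONE if this mode is not $c$, and otherwise delete $S$ from $\mathcal F$.
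4. Return $c$.

Progress is measured by the following *anchor experiment* on a nonempty family $\mathcal F$ of $k$-sets containing $c$. Draw $S_0$ uniformly from $\mathcal F$. Let $K$ consist of $c$ and a uniform $\ell$-subset of $S_0\setminus\{c\}$. Then draw anchors for $K$ as in the algorithm. Given $K$, the sets $S_0,S_1,\dots,S_M$ are i.i.d.

**Definition 6.1.** *The parameters $(\ell,r,M,\tau)$ are admissible if the following holds for all $m$, $c$, $\mathcal F$ and every RUM $\mathbf P$. With probability at least $1/2$ in the anchor experiment, every RUM $\mathbf P'$ that is within $2\tau$ of $\mathbf P$ on $\mathcal Q(K;S_1,\dots,S_M)$ satisfies $d_{\rm TV}(\mathbf P(\cdot|S_0),\mathbf P'(\cdot|S_0))<h$.*

**Proposition 6.2.** *With admissible parameters, Algorithm 1 solves $\mathcal T_k^{m,\gamma}(\mathrm{RUM}\wedge\Delta^h)$. It always stops after $\mathcal O(m^{k-1-r}\ln^2(m/\gamma))$ queries, where the constant does not depend on $m$ or $\gamma$.*

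**Theorem 6.3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, if $k\ge C_\varepsilon r$ and $h\ge\frac{1+\varepsilon}{2k\ln(k/r)}$, then there are admissible parameters with this value of $r$. In particular, $\alpha(k,h)\le k-r-1$.*

For large margins, one anchor per core suffices.

**Theorem 6.4.** *For every integer $b\ge\max\{4/h,k^{1/3}\}$,*
$$\alpha(k,h)\le\Big\lceil\frac kb\ln(2b)\Big\rceil+\big\lceil36\sqrt{kb}\,\big\rceil .$$

The choice $b=\lceil\max\{4/h,k^{1/3}\ln^{2/3}k\}\rceil$ gives the upper bound in Theorem 3.2(ii).

**Remark 6.5 (Smaller query sets).** Suppose that the same voters may also be asked about sets of fewer than $k$ arms, an extension suggested in [9]. Then the argument of [6] applies. The AND of $k-1$ bits is approximated within $h/4$ by a multilinear polynomial of degree $D=\mathcal O(\sqrt{k\ln(4/h)})$ [4]. Apply it to the bits "$j$ is ranked above $x$" for $x\in S\setminus\{j\}$. The expectation of each monomial is the winning probability of $j$ in a set of at most $D+1$ arms, so the exponent is at most $D+1$. For $h=1/(3k\ln k)$ and large $k$, smaller queries therefore lower the exponent from exactly $k-1$ to $\mathcal O(\sqrt{k\ln k})$.

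## 7 Conclusion

We determined when rational voters make the existence of a GCW cheaper to check than by exhaustive search. The threshold is $h\sim1/(2k\ln k)$. Each further saving $m^r$ with $r=o(k)$ also has a sharp threshold, and the exponent becomes $o(k)$ exactly when $h\gg1/k$.

Two limitations remain. First, our bounds do not match for $h\gg1/k$. In particular, we do not know whether $\alpha(k,h)$ stays bounded as $k\to\infty$ with $h$ fixed. Second, the upper bounds concern the dependence on $m$. Their constants grow rapidly with $k$, and we make no claim about running time.

## A Proofs for Section 4

We use Bernstein's classical growth bound (see [2]). If a polynomial $G$ of degree at most $n$ satisfies $|G|\le1$ on $[-1,1]$, then
$$|G(\cos\vartheta)|\le e^{n|\operatorname{Im}\vartheta|}\qquad(\vartheta\in\mathbb C).\tag{1}$$
Since $|\cos\vartheta|\ge|\sinh\operatorname{Im}\vartheta|\ge|\operatorname{Im}\vartheta|$, this gives $|G(z)|\le e^{n|z|}$ for all complex $z$. It also gives $|G(x)|\le(2|x|)^n$ for real $x$ with $|x|\ge1$.

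*Proof of Lemma 4.1.* We rank the arms by random utilities. Arms outside $W$ receive i.i.d. uniform utilities in $(0,1)$. Independently of these, exactly one of the following cases occurs.

* For each ordered pair $i\ne j$ in $W$, with probability $|\nu|\eta_j$: arm $i$ has utility 2, and arm $j$ has a utility drawn from $\nu/|\nu|$.
* For each $i\in W$, with probability $1/k-\eta_i-|\nu|\sum_{j\ne i}\eta_j$: arm $i$ has utility 2.
* With probability $\eta$: arm $w$ has utility $-1$.

All other arms of $W$ receive distinct utilities below $-1$. The probabilities are nonnegative and sum to one, and arm $i$ has utility 2 with total probability $1/k-\eta_i$. This proves the formula for $S=W$.

Now let $\sigma=|S\setminus W|=|W\setminus S|\ge1$. An arm $j\in S\cap W$ wins in two ways. It may have utility 2. Or a pair $(i,j)$ with $i\in W\setminus S$ is chosen and $j$ beats the $\sigma$ outside arms, which has probability $\sigma\eta_j\int x^\sigma d\nu$. The arms of $S\setminus W$ are exchangeable. ∎

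*Proof of Lemma 4.2.* Let $\mathcal V$ be the real span of $x^{r-1},\dots,x^{k-2}$. Suppose that $x_0\in(0,1)$ and $\rho\in[0,1]$ satisfy
$$\int_0^{x_0}|f|\le\rho\int_{x_0}^1|f|\qquad\text{for all }f\in\mathcal V.\tag{2}$$
By the Hahn–Banach theorem, the functional $f\mapsto\int_0^{x_0}f$ extends from $\mathcal V$ to $L^1[x_0,1]$ with norm at most $\rho$. So there is a function $\psi$ with $|\psi|\le\rho$ and $\int_0^1f=\int_{x_0}^1(1+\psi)f$ for all $f\in\mathcal V$.

Put $d\nu=(1+\psi)\,dx/x$ on $[x_0,1]$. This measure is positive, and taking $f=x^{\sigma-1}$ shows that it is $r$-flat. Moreover,
$$|\nu|\le(1+\rho)\ln(1/x_0),\qquad\Big|1-\sigma\int x^\sigma d\nu\Big|\le x_0+\rho\quad(\sigma\ge1).\tag{3}$$
It remains to establish (2).

(a) Let $x_0=\theta r^2/(ek)^2$ and normalize $\int_0^1|f|=1$. The polynomial $F(x)=\int_0^xf=\sum_{\sigma=r}^{k-1}F_\sigma x^\sigma$ is bounded by 1 on $[0,1]$. Hence $|F(z^2)|\le e^{2k|z|}$, and Cauchy's estimate on $|z|=\sigma/k$ gives $|F_\sigma|\le(ek/\sigma)^{2\sigma}$. Therefore
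$$\int_0^{x_0}|f|\le\sum_{\sigma\ge r}|F_\sigma|x_0^\sigma\le\sum_{\sigma\ge1}\theta^\sigma=\frac\theta{1-\theta}.$$
Since $\theta/(1-2\theta)\le2\theta$, inequality (2) holds with $\rho=2\theta$. The claim follows from (3).

(b) Let $r=k-d$, $u=d/k$, $I=[1-u,1]$ and $x_0=1-20u\ge1/2$. Write $f=x^{r-1}g$ with $\deg g<d$, and normalize $\int_I|g|=1$. The Legendre polynomials of $I$ are bounded by 1 on $I$, so expanding $g$ in them gives
$$\max_I|g|\le\sum_{j<d}(2j+1)/u=d^2/u.$$
By (1), $|g(1-ut)|\le(4t)^dd^2/u$ for $t\ge1$. As $r-1\ge k/2$, we obtain
$$\int_0^{x_0}|f|\le d^2\int_{20}^\infty(4te^{-t/2})^d\,dt,\qquad\int_{x_0}^1|f|\ge(1-u)^k\ge4^{-d}.$$
Since $d^2\le4^d$, the ratio of the two integrals of $|f|$ is at most $\int_{20}^\infty(64te^{-t/2})^ddt$. The base is less than 1, so this is at most its value for $d=1$, namely $2816e^{-10}<1$. Thus (2) holds with $\rho=1$, and (3) gives $|\nu|\le2\ln(1/x_0)\le80u$. ∎

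*Proof of Lemma 4.3.* Let $e_t$ be the indicator vector of the top arm, and let $g$ be $v$ with its $t$-th coordinate set to zero. Then $e_t=v+(1-v_t)e_t-g$. Since $1-v_t\ge0$, we have coordinatewise
$$\mathbf P(\cdot|S)-\mathbf P'(\cdot|S)\le(\mathbb E_\mu v-\mathbb E_{\mu'}v)+\mathbb E_\mu[(1-v_t)e_t]+\mathbb E_\mu g^-+\mathbb E_{\mu'}g^+ .$$
The total variation distance is the sum of the positive parts of the left-hand side. ∎

*Proof of Lemma 4.4.* The normalized Fejér kernel $\Phi(\sin^2\vartheta)=\big(\frac{\sin b\vartheta}{b\sin\vartheta}\big)^2$ defines a polynomial $\Phi$ of degree $b-1$. It satisfies $\Phi(0)=1$ and $0\le\Phi(u)\le\min\{1,1/(b^2u)\}$ on $(0,1]$.

The polynomial $A(u)=\mathbb P(\mathrm{Bin}(2r,u)\ge r)$ has degree at most $2r$ and is divisible by $u^r$. Markov's inequality for the number of failures gives $1-A(u)\le2(1-u)$ on $[0,1]$. Define
$$q(y)=(1-y)\,A\big(1-\Phi(y/2)\big),\qquad H=\int_0^1\frac{q(x)}x\,dx,\qquad\chi(y)=\frac1H\int_0^y\frac{q(x)}x\,dx .$$
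Both $q$ and $\chi$ have degree at most $n$ and are divisible by $y^r$. We have $|q|\le1$ on $[0,2]$, and on $(0,1]$,
$$\max\{0,\,1-y-4/(b^2y)\}\le q(y)\le1-y.$$
Integrating over $[4/b^2,1]$ gives $H\ge\ln(b^2/4)-2\ge2\ln b-4\ge1$.

The second claim follows from $y\chi'=q/H$. For the first, note that $\chi$ increases from 0 to 1. This settles $y\le1/2$. For $y\ge1/2$, we have $1-\chi(y)\le\int_y^12(1-x)\,dx=(1-y)^2$.

For the third claim, fix $y\in(0,1]$ and let $\kappa=(a-1)/(2n)\le1/2$. On the disc $|z-y|\le\kappa y$, we have $|z|\ge y/2$ and $|2-z|\ge1/2$. The function $\vartheta(z)=\arccos(1-z)$ is holomorphic on this disc and real at $y$, with $|\vartheta'(z)|=|z(2-z)|^{-1/2}\le2/\sqrt y$. Hence $|\operatorname{Im}\vartheta|\le2\kappa$.

Applying (1) to $G(u)=q(1-u)$ gives $|q(z)|\le e^{2n\kappa}=e^{a-1}$, and so $|\chi'(z)|\le2e^{a-1}/(Hy)$ on the disc. Cauchy's estimate yields
$$|y^a\chi^{(a)}(y)|\le\frac2H\,(a-1)!\,\Big(\frac e\kappa\Big)^{a-1}\le\frac2H(2en)^{a-1}.\qquad∎$$

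*Proof of Lemma 4.5.* On the circle $|1-z|=d/k$, we have $|f|\le(1+d/k)^k\le e^d$. The maximum principle for $f(z)/(1-z)^d$ gives $|f(z)|\le e^{-d}$ whenever $|1-z|\le\delta:=d/(e^2k)$.

Consider the disc with diameter $[0,1]$, whose circumference is $\pi$. On its boundary, $\ln|f|\le0$ everywhere, and $\ln|f|\le-d$ on an arc of length at least $2\delta$. The Poisson kernel at $s$, relative to normalized arc length, is at least $s/(1-s)\ge s$. Since $\ln|f|$ is subharmonic,
$$\ln|f(s)|\le-d\,s\,\frac{2\delta}\pi\le-\frac{sd^2}{12k}.\qquad∎$$

## B Proofs for Section 5

**Lemma B.1.** *Let $\mathbf P_0,\dots,\mathbf P_n\in PM_k^m(\mathrm X)$. Suppose that arm 1 is the unique GCW of $\mathbf P_0$ and is not a GCW of any other $\mathbf P_i$. Suppose also that, on each query set, at most $B$ of the models differ from $\mathbf P_0$. Then every solution to $\mathcal T_k^{m,\gamma}(\mathrm X)$ satisfies $\mathbb E_{\mathbf P_0}[T^{\mathcal A}]\ge(1-2\gamma)n/B$.*

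*Proof.* Let $E_i$ be the event that $\mathcal A$ queries a set on which $\mathbf P_i$ and $\mathbf P_0$ differ. The event that $\mathcal A$ returns 1 and $E_i$ fails has the same probability under both models, and this probability is at most $\gamma$. Hence $\mathbb P_{\mathbf P_0}(E_i)\ge1-2\gamma$. Finally, $\sum_i\mathbf 1_{E_i}\le B\,T^{\mathcal A}$. ∎

Let $\mathbf D_j$ be the model of the single ranking that puts $j$ first and the other arms in increasing order of their labels. Applying the lemma to $\mathbf D_1,\dots,\mathbf D_m$, with $B=k$, gives $\alpha(k,h)\ge1$. Without the RUM condition, we may change the winner of $\mathbf D_1$ on any one set containing arm 1. This gives the second row of Table 1.

*Proof of Proposition 5.1.* Let $\mathbf Z_0$ be the model of a uniformly random ranking. By flatness, $\mathbf Z_W$ and $\mathbf Z_0$ agree on every $S$ with $|S\setminus W|\ge r$.

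(a) For each $W\ni1$, apply Lemma 4.1 with $w=\max W$, with $\eta_1=\eta=1/(kL)$, and with $\eta_j=0$ otherwise. Its hypothesis holds because $L\ge\max\{1,|\nu|\}$. Define
$$\mathbf P_0=\frac{\mathbf Z_0+\eta\mathbf D_1}{1+\eta},\qquad\mathbf P_W=\frac{\mathbf Z_W+\eta\mathbf D_1}{1+\eta}.$$
For $S\ne W$, the distribution $\mathbf Z_W(\cdot|S)$ is within $\ell_1$-distance $2\delta\eta$ of the uniform one. So $\mathbf P_W(\cdot|S)$ has mode $\min S$, with margin at least
$$\frac{(1-2\delta)\eta}{1+\eta}=\frac{1-2\delta}{kL+1}\ge h .$$
The same holds for $\mathbf P_0$ on every set. On $W$, the numerator of $\mathbf P_W$ equals $1/k+\eta$ at $w$ and $1/k$ at every other arm. So the mode there is $w\ne1$, again with margin at least $h$.

All these models thus lie in $PM_k^m(\mathrm{RUM}\wedge\Delta^h)$. Lemma B.1 applies with $n=\binom{m-1}{k-1}$ and $B=B_r$.

(b) For each $W\supseteq\{1,2\}$, apply Lemma 4.1 with $w=2$, $\eta=1/(kL+1)$ and $\eta_j=\eta/k$. Put
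$$\mathbf P_W=\frac{\mathbf Z_W+(2+\eta/2)\mathbf D_1+2\mathbf D_2}{5+\eta/2},$$
and define $\mathbf P_0$ in the same way from $\mathbf Z_0$. We compare numerators.

If $\{1,2\}\not\subseteq S$, then $\min S$ receives at least 4 and every other arm at most 1. If $\{1,2\}\subseteq S$, then arms 1 and 2 each receive at least 2, and every other arm at most 1. In this case $\mathbf Z_W(1|S)=\mathbf Z_W(2|S)$ for $S\ne W$, so arm 1 leads by $\eta/2$. On $W$, arm 2 leads by $\eta/2$. Under $\mathbf P_0$, arm 1 leads on $W$ as well.

All margins are therefore at least $\eta/11\ge h$. Lemma B.1 applies with $n=\binom{m-2}{k-2}$ and $B=B_r$. ∎

In both constructions, $\mathbf P_W$ has no GCW at all: every arm $j\ne1$ loses to arm 1 in some set other than $W$.

*Proof of Theorem 5.2.* (i) Use Lemma 4.2(a) with $\theta=\varepsilon/10$. Let $L$ be the mass bound stated there, and let $\delta=3\theta$. As $k/r\to\infty$,
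$$2k\ln(k/r)\cdot\frac{1-6\theta}{kL+1}\ \longrightarrow\ \frac{1-6\theta}{1+2\theta}>1-\varepsilon .$$
So Proposition 5.1(a) applies once $k/r$ is large enough.

(ii) Let $d=\lfloor1/(900h)\rfloor\le k/40$. If $d\ge1$, then Lemma 4.2(b) gives $L=80d/k$, for which $11(kL+1)\le900d\le1/h$. Proposition 5.1(b) with $r=k-d$ yields $\alpha\ge d-1$. This is trivially true for $d=0$ as well. Since $\alpha\ge1$, we get $3\alpha\ge d+1\ge1/(900h)$. ∎

## C Proofs for Section 6

*Proof of Proposition 6.2.* Each round has at most $m^\ell$ cores, and each core leads to at most $(Mk)^rm^{k-1-\ell-r}$ estimates. So the algorithm makes at most $n^*$ estimates, which gives the bound on the number of queries.

An empirical distribution of $t$ samples has maximum-norm error greater than $\tau$ with probability at most $4e^{-t\tau^2/2}$ [9, Lem. D.1]. Hence all estimates are $\tau$-accurate with probability at least $1-\gamma/2$.

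On this event, the empirical modes in Step 1 are correct, so $c$ is the GCW if there is one. Moreover, $\mathbf P\in\mathcal C$ throughout. Thus an answer NONE is correct, and the answer $c$ is correct if $\mathcal F$ is empty at the end.

Let $n_t$ be the size of $\mathcal F$ after round $t$, redefined as 0 if by then the algorithm has returned NONE or made an inaccurate estimate. Condition on a history with $n_{t-1}>0$. Draw $S_0$ and $K$ as in the anchor experiment, and use the anchors that the algorithm draws for $K$.

With probability at least $1/2$, the event of Definition 6.1 occurs. If the estimates remain accurate, every model in $\mathcal C$ is within $2\tau$ of $\mathbf P$ on the estimated sets. On that event, all these models therefore have the same mode on $S_0$, and $S_0$ is resolved. Hence $\mathbb E[n_t]\le\mathbb E[n_{t-1}]/2$, and
$$\mathbb P(n_{t^*}\ge1)\le m^{k-1}2^{-t^*}\le\gamma/2.\qquad∎$$

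For the next two proofs, let $\mu$ and $\mu'$ induce $\mathbf P$ and $\mathbf P'$. Write $S=S_0$, and abbreviate $\mathcal Q=\mathcal Q(K;S_1,\dots,S_M)$. Given a ranking, let $Y_l$ be the number of arms of $S_l$ that are ranked above all of $K$.

The pair $(S_l,K)$ has the same law as $(S_0,K)$, and $Y_l\ge i$ means that $K$ misses the $i$ highest arms of $S_l$. So for every fixed ranking, over the anchor experiment,
$$\mathbb P(Y_l\ge i)\le(1-\ell/k)^i,\qquad\mathbb E[Y_l^2]\le\sum_{i\ge1}(2i-1)(1-\ell/k)^i\le2(k/\ell)^2.\tag{4}$$
Since $K\subseteq S$, at most $Y_l$ arms of $S_l$ lie above the top arm of $S$.

*Proof of Theorem 6.3.* All asymptotic statements refer to $k/r\to\infty$. Let $\ell=\lceil k^{2/3}\rceil$ and $p=k-1-\ell$. Take $\chi$ from Lemma 4.4 with $b=\lfloor(k/r)/\ln(k/r)\rfloor$. Then
$$p=(1-o(1))k,\qquad n=o(k),\qquad H\ge(2-o(1))\ln(k/r).$$
We may thus assume $p-r\ge k/2$ and $n<p$. Let $\Lambda=\sum_i|\lambda_i|$. Choose an integer $M_0\ge n$ and a number $\tau>0$ with
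$$k\tau<h,\qquad k\Lambda\,(2\tau+2n^2/M_0)\le k^{-2},$$
and put $M=8M_0$.

**Claim 1.** *With probability at least $3/4$, either $S\in\mathcal Q$, or there is a set of fillers $R\subseteq\bigcup_{l\ge1}S_l\setminus S$ with $|R|\ge M_0$ and*
$$\mathbb E_\mu[(1-y_t)^2]\le64/\ell^2.\tag{5}$$
*Here $y_j$ is the fraction of $R$ ranked below $j$, and $t$ is the top arm of $S$.*

*Proof of Claim 1.* Call an index $l\in\{0,\dots,M\}$ *shallow* if $\mathbb E_\mu[Y_l^2]\le16(k/\ell)^2$. Call it *useful* if it is shallow and fewer than $r$ arms of $S_l\setminus K$ occur in the other sets $S_{l'}$, $0\le l'\le M$.

By (4) and Markov's inequality, index 0 fails to be shallow with probability at most $1/8$. By exchangeability, the probability that 0 is useful while at most $M_0$ indices are useful is at most $M_0/(M+1)\le1/8$. Assume that neither event occurs.

If 0 is not useful, then $S\in\mathcal Q$. Otherwise, at least $M_0$ indices $l\ge1$ are useful. For each of them, let $R_l$ consist of the arms of $S_l$ that occur in no other $S_{l'}$. These sets are disjoint from each other and from $S$, and $|R_l|>p-r\ge k/2$. Let $R$ be their union. Then
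$$1-y_t\le\sum_l\frac{|R_l|}{|R|}\cdot\frac{2Y_l}k ,$$
and Jensen's inequality gives (5). ■

If $S\in\mathcal Q$, the total variation distance in Definition 6.1 is at most $k\tau<h$. So assume that $R$ is as in Claim 1.

Let $X=S\setminus K$ and $p_j=|X\setminus\{j\}|\ge p-1$. Write $(x)_a=x(x-1)\cdots(x-a+1)$. For a ranking and an arm $j\in S$ with exactly $a$ arms of $S$ above it, define
$$v_j=\begin{cases}y_j^a\,\chi^{(a)}(y_j)/(p_j)_a&\text{if no arm of }K\text{ is above }j,\\0&\text{otherwise.}\end{cases}$$

**Claim 2.** *If $\mathbf P'$ is within $2\tau$ of $\mathbf P$ on $\mathcal Q$, then $\|\mathbb E_\mu v-\mathbb E_{\mu'}v\|_1\le k^{-2}$.*

*Proof of Claim 2.* For $r\le i\le n$, form a random set $Q_{i,j}$ from $S$ by deleting a uniform $i$-subset of $X\setminus\{j\}$ and adding an independent uniform $i$-subset of $R$. This set always belongs to $\mathcal Q$.

Fix a ranking. If an arm of $K$ is above $j$, then $j$ never tops $Q_{i,j}$. Otherwise, it does so exactly when the $a$ arms above it are deleted and all added arms are below it. The first event has probability $(i)_a/(p_j)_a$. The second has probability $y_j^i$ up to an error of $n^2/M_0$, by comparison with sampling with replacement.

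Since $\sum_i\lambda_i(i)_ay^i=y^a\chi^{(a)}(y)$, it follows that
$$\Big|\mathbb E_\mu v_j-\sum_{i=r}^n\lambda_i\,\mathbb E\big[\mathbf P(j|Q_{i,j})\big]\Big|\le\Lambda n^2/M_0 .$$
The same holds for $\mu'$ and $\mathbf P'$, and the two sums differ by at most $2\tau\Lambda$. Summing over $j\in S$ proves the claim. ■

We now apply Lemma 4.3. The top arm has $v_t=\chi(y_t)\le1$, and (5) gives $\mathbb E_\mu[1-v_t]\le256/\ell^2$. The second arm of $S$ has $0\le v_j\le1/((p-1)H)$. By Lemma 4.4, the remaining arms together have
$$\sum_j|v_j|\le\Xi:=\sum_{a=2}^n\frac{2(6n)^{a-1}}{H(p-n)^a}=o\Big(\frac1{kH}\Big),$$
because $n=o(k)$. Consequently,
$$d_{\rm TV}\big(\mathbf P(\cdot|S),\mathbf P'(\cdot|S)\big)\le\frac{256}{k^{4/3}}+\frac1{(p-1)H}+2\Xi+\frac1{k^2}\le\frac{1+o(1)}{2k\ln(k/r)} .$$
This is less than $h$ once $k/r$ is large enough in terms of $\varepsilon$. ∎

*Proof of Theorem 6.4.* Let $\ell=\lceil(k/b)\ln(2b)\rceil$ and $d=\lceil36\sqrt{kb}\,\rceil$. If $\ell+d\ge k-1$, the claim follows from $\alpha\le k-1$. Otherwise, take $r=k-1-\ell-d$ and $M=1$, and choose $\tau\in(0,h/2)$ with
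$$2\tau\,3^k\le1,\qquad2\tau k\,27^b\le1/(2b).$$
We show that these parameters are admissible, so that Proposition 6.2 gives $\alpha\le\ell+d$.

The family $\mathcal Q$ consists of all $k$-sets that contain $K$ and have at most $d$ arms outside $S_1$. By (4) and Markov's inequality, $\mu(Y_1\ge b)\le1/b$ holds with probability at least $1/2$. Assume this event.

Match $S\setminus S_1$ with $S_1\setminus S$ into $p\le k$ pairs. For $I\subseteq[p]$, let $S^I$ arise from $S$ by exchanging the arms of the pairs in $I$ for their partners. For $j\in S$, define
$$g_j(z)=\sum_{I\subseteq[p]}z^{|I|}(1-z)^{p-|I|}\big(\mathbf P(j|S^I)-\mathbf P'(j|S^I)\big),$$
where both probabilities are zero if $j\notin S^I$.

**Claim 1.** *If $\mathbf P'$ is within $2\tau$ of $\mathbf P$ on $\mathcal Q$, then $|g_j(s)|\le2\tau+3e^{-9b}$ for $s\in[1/12,1/4]$.*

*Proof of Claim 1.* For a single ranking, the event that $j$ tops $S^I$ imposes separate conditions on the pairs. Its generating polynomial is therefore a product of at most $k$ factors from $\{0,1,z,1-z\}$. Hence $|g_j(z)|\le2\max\{1,|z|\}^k$ on the disc $|1-z|\le1$.

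The terms with $p-|I|\le d$ involve only sets in $\mathcal Q$. Their sum has modulus at most $2\tau(|z|+|1-z|)^p$, which is at most 1 on this disc and at most $2\tau$ on $[0,1]$. The sum of the other terms, divided by 3, thus satisfies the hypotheses of Lemma 4.5. Finally, $sd^2/(12k)\ge9b$. ■

Assign each pair independently and uniformly to one of $12b$ slots, and call the first $3b$ slots *active*. For $J\subseteq[3b]$, let $I(J)$ be the set of pairs whose slot lies in $J$. On $\{0,\dots,3b\}$, expand the ramp
$$F(x)=\min\{1,\max\{0,x/b-1\}\}=\sum_{i=0}^{3b}\lambda_i\binom xi .$$
Here $\lambda_i=\partial^iF(0)$, where $\partial$ is the forward difference. So $|\lambda_i|\le2^i$, and $\lambda_i=0$ for $i\le b$. For a ranking and $j\in S$, define
$$v_j=\mathbb E\sum_{J\subseteq[3b]}\lambda_{|J|}\,\mathbf 1_{\{j\text{ tops }S^{I(J)}\}},$$
with the expectation taken over the slots.

The set $I(J)$ contains each pair independently with probability $|J|/(12b)$. By Claim 1 and $k\le b^3$,
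$$\|\mathbb E_\mu v-\mathbb E_{\mu'}v\|_1\le\sum_{j\in S}\sum_{i=b+1}^{3b}\binom{3b}i2^i\,\Big|g_j\Big(\frac i{12b}\Big)\Big|\le k\,27^b(2\tau+3e^{-9b})\le\frac1b.\tag{6}$$

**Claim 2.** *Every ranking satisfies $0\le v_t\le1$ and $\sum_{j\ne t}|v_j|\le1/(2b)$. If $Y_1<b$, then $v_t=1$.*

*Proof of Claim 2.* If an arm of $S\cap S_1$ is above $j$, then $v_j=0$. Otherwise, fix the slots. Let $A$ be the set of slots of the arms of $S$ above $j$. Let $G$ be the set of active slots that contain neither $j$ nor an arm of $S_1\setminus S$ above $j$.

Arm $j$ tops $S^{I(J)}$ exactly when $A\subseteq J\subseteq G$. So the sum over $J$ vanishes unless $A\subseteq G$, in which case it equals
$$\sum_i\lambda_i\binom{|G|-|A|}{i-|A|}=\partial^{|A|}F(|G|-|A|).$$
For the top arm, $A$ is empty and the value is $F(|G|)\in[0,1]$. If $Y_1<b$, then $|G|\ge3b-1-Y_1\ge2b$, so the value is 1.

For an arm with $a\ge1$ arms of $S$ above it, we have $1\le|A|\le a$, so the value has modulus at most $2^{a-1}/b$. It vanishes unless these $a$ arms all lie in active slots, which has probability $4^{-a}$. Summing over $a\ge1$ gives $1/(2b)$. ■

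Lemma 4.3, Claim 2 and (6) now yield
$$d_{\rm TV}\big(\mathbf P(\cdot|S),\mathbf P'(\cdot|S)\big)\le\frac1b+\frac1{2b}+\frac1{2b}+\frac1b=\frac3b<h.\qquad∎$$
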